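# Pareto Optimization of Monotone Submodular Functions with Small Populations: A Square-Root Threshold for Hypervolume Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Pareto optimization rest on storing one solution for every stage of a greedy construction, while the algorithms used in practice keep a small population. We study how small this population can be. We consider monotone submodular functions on $n$ elements under a chance constraint whose weights are independent, uniformly distributed and small compared with the constraint bound.

Let an optimal solution have $k$ elements. For every fixed $\varepsilon>0$, SMS-EMOA with $O(\sqrt k)$ individuals finds a $(1-1/e-\varepsilon)$-approximation in expected polynomial time, when it measures hypervolume up to the constraint bound and always keeps a lightest solution.

The square root is tight. Consider IID weights for which the chance constraint allows exactly $k$ elements. Fix $k$ and the population size $\mu$, both sufficiently large, and let $n$ grow. The worst-case expected time of this algorithm to reach any fixed ratio strictly between $1/2$ and $1-1/e$ is then $n^{\Theta(1+k/\mu^2)}$.

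In the same regime, and for large $k/\mu$, NSGA-II and SPEA2 with at least two offspring per generation need $n^{\Omega(k/\mu)}$ generations to reach ratio $1/2+\varepsilon$ in the worst case. This holds from a random initial population and for every uniform crossover rate below one. These algorithms therefore need a population linear in $k$.

## 1 Introduction

Many selection problems, such as maximum coverage and influence maximization, ask to maximize a monotone submodular function within a budget. If costs are uncertain, the budget is naturally stated as a chance constraint, which may be violated only with a given small probability. Pareto optimization turns the cost into a second objective and applies an evolutionary multi-objective algorithm. The usual explanation of its success is that the population holds a best known solution for every cost, so that mutation can reproduce the steps of the greedy algorithm.

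This explanation needs about as many individuals as a solution has elements. In applications, the population size is fixed in advance and is often much smaller. Neumann and Neumann (2020) ran NSGA-II with 20 individuals on chance-constrained influence maximization. It was statistically indistinguishable from GSEMO, whose population is unbounded, at budget 20, and significantly worse at budget 100. They suggested that the small population prevents a greedy construction. This raises two questions. Does the guarantee really disappear with a small population? If so, can another standard selection rule preserve it?

### 1.1 Related Work

#### 1.1.1 Submodular and Chance-Constrained Optimization

Under a cardinality bound $k$, the greedy algorithm has ratio $1-1/e$ and local search with swaps has ratio about $1/2$ (Nemhauser et al., 1978). No polynomial-time algorithm beats $1-1/e$ by a constant unless P = NP (Feige, 1998). Friedrich and Neumann (2015) showed that GSEMO attains $1-1/e$. Crawford (2021) obtained $1-1/e-\varepsilon$ in expectation with $O(nk\log(1/\varepsilon))$ evaluations, and with fewer under a biased parent selection. Both analyses reserve a place in the population for every size up to $k$.

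Chance constraints were studied by Chen and Maehara (2019) and, for greedy algorithms and uniformly distributed weights, by Doerr et al. (2020) and Yan et al. (2023). For small weights, Neumann and Neumann (2020) proved that GSEMO reaches $1-1/e-o(1)$ in expected time $O(nk(k+\log n))$ in the IID case. For a common dispersion they obtained $(1/2-o(1))(1-1/e)$, in a time that depends on the largest population encountered.

#### 1.1.2 Algorithms with Bounded Populations

The first runtime analyses of NSGA-II (Zheng et al., 2022), SMS-EMOA (Bian et al., 2023) and SPEA2 (Ren et al., 2024) use populations that can hold the whole Pareto front. Smaller populations have mainly been analyzed on benchmark functions (Brockhoff et al., 2008; Zheng and Doerr, 2024; Alghouass et al., 2025; Dang et al., 2026). Laumanns et al. (2002) observed that selection by distances can lose solutions of good quality.

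We use two ideas from the theory of the hypervolume indicator. Auger et al. (2009) showed that, in an optimal population on a smooth front, the slope at a point equals the height of its rectangle divided by its width. Bringmann and Friedrich (2013) used the fact that the smallest rectangle has relative area $O(1/\mu^2)$. These works concern optimal placements on the Pareto front. Our populations need not be near the front, and their members may be unrelated sets.

### 1.2 Our Contribution

We answer both questions for the formulation of Neumann and Neumann (2020) that uses the expected weight as first objective. Our SMS-EMOA measures hypervolume up to the constraint bound $C$ and always keeps a lightest solution.

- **A population of order $\sqrt k$ suffices for SMS-EMOA** (Theorem 1). It reaches $1-1/e-\varepsilon$ in expected polynomial time from any initial population. The weights must be independent, uniformly distributed and small, but their means and dispersions may differ. For IID weights with mean $a$, a fixed violation probability and $\sqrt{C/a}\ll\mu\ll C/a$, it reaches $1-1/e-o(1)$ in expected time $O(\mu n\log n)$.
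- **The trade-off between population size and time is tight** (Theorem 2 and Corollary 2). For every fixed ratio in $(1/2,1-1/e)$ and sufficiently large $\mu$ and $k$, the worst-case expected time from a random start is $n^{\Theta(1+k/\mu^2)}$.
- **NSGA-II and SPEA2 need a population of order $k$** (Theorem 3). With $\mu\ge4$, at least two offspring and a crossover rate below one, they can stay below $1/2+\varepsilon$ for $n^{\lfloor\varepsilon k/(61\mu)\rfloor}$ generations, with high probability from a random start. Theorem 4 treats one offspring, without crossover and from a worst-case start.

The last two items concern IID weights for which the chance constraint is a cardinality bound $k$. They hold for fixed $k$ and $\mu$ as $n\to\infty$. They confirm the suggestion of Neumann and Neumann as a worst-case statement, although the constants do not cover the sizes in their experiments. To our knowledge, no polynomial-time guarantee above $1/2$ has been published for any of the three algorithms with $o(k)$ individuals.

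Section 2 defines the problem and the algorithms. Section 3 proves the upper bound, and Sections 4 and 5 prove the lower bounds.

## 2 Preliminaries

Let $|V|=n$ and let $f\colon2^V\to\mathbb R_{\ge0}$ be monotone and submodular. Each $v\in V$ has an independent weight, uniform in $[a(v)-\delta(v),a(v)+\delta(v)]$, where $a(v)>0$ and $0\le\delta(v)\le a(v)$. Let $W(X)$ be the weight of $X$ and $a(X)$ its expectation. Let $a_{\min}$ and $a_{\max}$ be the extreme values of $a(v)$. For $C>0$ and $0<\alpha<1/2$, let $OPT$ maximize $f$ subject to
$$\Pr[W(X)>C]\le\alpha. \tag{1}$$
The weights are symmetric, so $a(OPT)\le C$.

### 2.1 Chance Constraint Evaluation

As in Neumann and Neumann (2020), the algorithms evaluate (1) through a tail bound. Put $\sigma^2=\sum_{v\in X}\delta(v)^2/3$. The Chebyshev bound is $\sigma^2/(\sigma^2+(C-a(X))^2)$. For a common dispersion $\delta$, the Chernoff bound is $(e^x/(1+x)^{1+x})^{|X|/2}$, where $x=(C-a(X))/(\delta|X|)$.

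We call $X$ *feasible* if $a(X)<C$ and either $W(X)\le C$ holds surely or the chosen bound is at most $\alpha$. Feasible sets satisfy (1). A *$\rho$-approximation* is a feasible set with $f(X)\ge\rho f(OPT)$.

An instance is *$\varepsilon$-fine* if $a_{\max}\le\varepsilon C$ and every set with $a(X)\le(1-\varepsilon)C$ is feasible.

**Lemma 1.** *If $0<\varepsilon<1$ and $a_{\max}\le\alpha\varepsilon^2C/6$, then the instance is $\varepsilon$-fine.*

*Proof.* If $a(X)\le(1-\varepsilon)C$, then $\sum_{v\in X}\delta(v)^2\le a_{\max}C$. The Chebyshev bound is thus at most $a_{\max}/(3\varepsilon^2C)\le\alpha$. The Chernoff bound is needed only for $x<1$, where it is at most $e^{-x^2|X|/6}\le e^{-\varepsilon^2C/(6a_{\max})}\le e^{-1/\alpha}\le\alpha$. ∎

The lower bounds use the *unit setting* $a(v)=1$, $\delta(v)=1/k$, $C=k+1$. Here feasibility and (1) are both equivalent to $|X|\le k$. This setting is $\varepsilon$-fine for $k\ge1/\varepsilon$.

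### 2.2 Multi-Objective Formulation

We minimize $a(X)$ and maximize $\tilde f(X)$, which is $f(X)$ for feasible $X$ and $-1$ otherwise. A solution *dominates* another if it is at least as good in both objectives and better in one. The non-dominated members of a multiset form its first *front*. Further fronts are obtained by removing this front and repeating. Along a front, both objectives increase together.

Each algorithm keeps a multiset $P$ of $\mu$ solutions, encoded as bit strings. A generation adds offspring to $P$ and selects $\mu$ survivors from the resulting multiset $Q$. Mutation flips each bit independently with probability $1/n$. Ties are broken uniformly at random. A *random start* consists of $\mu$ independent uniform strings. Time is the number of generations until a solution of the desired quality is first produced.

### 2.3 SMS-EMOA

SMS-EMOA (Beume et al., 2007) mutates one uniformly chosen parent. It then removes a member of the last front of $Q$ with least *contribution*, defined as follows.

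Let $(c_1,f_1),\dots,(c_m,f_m)$ be the distinct vectors of that front in increasing order, and put $c_{m+1}=C$. A solution whose vector occurs more than once contributes $0$. Otherwise the first solution contributes $\infty$, and solution $i\ge2$ contributes its *width* $c_{i+1}-c_i$ times its *height* $f_i-f_{i-1}$. This is hypervolume selection with reference point $(C,-R)$ for sufficiently large $R$. The smallest expected weight in $P$ never increases.

### 2.4 NSGA-II and SPEA2

These algorithms create $\lambda$ offspring independently, and we assume $\mu\ge4$. For each offspring, two parents are drawn independently, either uniformly or by binary tournaments with replacement. Thus a draw returns any given member with probability at least $1/\mu^2$. Uniform crossover is applied with a fixed probability $p_c\in[0,1)$. Otherwise the first parent is copied. The result is mutated.

NSGA-II (Deb et al., 2002) accepts fronts in order. From the first front that does not fit, it takes the members of largest crowding distance. To compute this distance, the front is sorted by increasing value of each objective. The two ends receive $\infty$. Every other member receives the difference between its two neighbors, divided by the range of the objective. The two amounts are added. Equal vectors are ordered at random, either identically or independently in the two sortings.

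SPEA2 (Zitzler et al., 2001) takes all non-dominated members. If there are too few, it adds others in an order that respects dominance. If there are too many, it repeatedly removes the member whose sorted list of Euclidean distances to the other objective vectors is lexicographically smallest.

Both algorithms keep the two extreme vectors of the first front. In NSGA-II, at most four members have infinite distance. In SPEA2, if an extreme vector occurs once, its neighbor is strictly closer to every third member and has the smaller list.

For the lower bounds, all parameters except $n$ are fixed, and hidden constants may depend on them.

**Lemma 2.** *In the unit setting, let $S\subseteq V$ have fixed size, and let $f(X)=\psi(|X|)$ for all feasible $X$ disjoint from $S$. Run any of the three algorithms from a random start. Almost surely all members eventually become feasible, and this then remains true. With probability $1-O(1/n)$, no feasible solution produced up to that time meets $S$.*

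*Proof.* Every feasible solution dominates every infeasible one, so the number of feasible members never decreases. A first one appears almost surely. Afterwards each generation copies one with probability $\Omega(1)$. Hence the union $U$ of the feasible solutions produced until all members are feasible has expected size $O(1)$.

Consider a run on the function $\psi(|X|)$. It is invariant under permutations of $V$, so $\Pr[U\cap S\ne\emptyset]\le|S|\,E[|U|]/n=O(1/n)$. Couple it with the run on $f$. The two runs agree until a feasible solution meets $S$. ∎

## 3 Runtime Analysis of SMS-EMOA for Uniformly Distributed Weights

We first wait for the empty set, using the drift argument that Neumann and Neumann (2020) apply to GSEMO.

**Lemma 3.** *From any initial population, the expected time until $\emptyset\in P$ is at most $T_0=e\mu n(1+\ln(na_{\max}/a_{\min}))$.*

*Proof.* Each one-bit deletion from a lightest member has probability at least $1/(e\mu n)$. The smallest expected weight therefore shrinks in expectation by a factor $1-1/(e\mu n)$. It is at most $na_{\max}$ initially, and at least $a_{\min}$ while positive. Multiplicative drift (Doerr et al., 2012) gives the bound. ∎

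From now on $\emptyset\in P$, so all non-dominated members are feasible. Define
$$\phi_P(c)=\max\{\tilde f(X):X\in P,\ a(X)\le c\},\qquad \Phi(P)=\int_0^C\phi_P(c)\,dc .$$

**Lemma 4.** *The next population $P'$ maximizes $\Phi$ among the multisets $Q-X$ that contain $\emptyset$. In particular $\Phi(P')\ge\Phi(P)$. Moreover, $\Phi(P')\ge\Phi(Q)-Cf(OPT)/\mu^2$.*

*Proof.* If $Q$ has a dominated member or a repeated vector, then $\Phi(P')=\Phi(Q)$. Otherwise, removing a nonempty member lowers $\Phi$ by its contribution. The widths of these $\mu$ members sum to at most $C$, and their heights to at most $f(OPT)$. By Cauchy–Schwarz, the square roots of their contributions sum to at most $\sqrt{Cf(OPT)}$. ∎

The idea of the analysis is as follows. Extending a member increases $\Phi$ roughly when the gain per unit of weight exceeds its height divided by its width. By submodularity, some element offers a gain of at least $(f(OPT)-f_i)/C$ per unit. A population that cannot be improved thus satisfies the greedy recurrence, with one long step per member.

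Wide steps make this recurrence lossy. However, an offspring inside a wide step adds relative area of order $1/k$, whereas making room for it costs at most $1/\mu^2$. Wide steps are therefore split once $\mu^2\gg k$.

To include mutations of several bits, we group the elements of $OPT$. A block $O_j\subseteq OPT$ is *heavy* if $a(O_j)>\varepsilon C/\mu$, and *light* otherwise. A partition of $OPT$ is *$\tau$-admissible* if:

1. every block has at most $\tau$ elements and expected weight at most $2\varepsilon C$;
2. there are at most $\varepsilon\mu^2$ blocks, of which at most $\varepsilon\mu$ are heavy.

**Lemma 5.** *Let $0<\varepsilon\le1/20$, let the instance be $\varepsilon$-fine, and let $OPT$ have a $\tau$-admissible partition. Once $\emptyset\in P$, the expected time to produce a $(1-1/e-9\varepsilon)$-approximation is at most $e^2\mu n^\tau/\varepsilon$.*

*Proof.* We may scale so that $C=f(OPT)=1$. Suppose that $P$ contains no such approximation. Let $X_1=\emptyset,X_2,\dots,X_m$ represent its non-dominated vectors $(c_i,f_i)$, with $c_{m+1}=1$. Write $\phi=\phi_P$ and put
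$$r_i=1-f_i,\qquad h_1=\infty,\qquad h_i=f_i-f_{i-1}\ \ (i\ge2),\qquad u(c)=-\ln(1-\phi(c)).$$
The maximum of $u$ is $U=-\ln r_m$. Since $r_m>1/e+9\varepsilon$ and $\varepsilon\le1/20$,
$$U\le1-\ln(1+9e\varepsilon)\le1-14\varepsilon,\qquad 1/r_i\le e. \tag{2}$$

Let $T=1-3\varepsilon$. Below, $i$ ranges over the indices with $c_i<T$. Let $I_i=[c_i,c_{i+1})\cap[0,T)$ and $\ell_i=\max\{|I_i|-\varepsilon/\mu,0\}$. As $m\le\mu$, we have $\sum_i\ell_i\ge1-4\varepsilon$.

For each block $O_j$, put $b_j=a(O_j)$ and $g_{ij}=f(X_i\cup O_j)-f_i$. Monotonicity and submodularity give $\sum_jg_{ij}\ge r_i$. The set $X_i\cup O_j$ is feasible, because its expected weight is at most $c_i+b_j\le1-\varepsilon$. Let $\Delta_{ij}\ge0$ be the increase of $\Phi$ when this set is the offspring.

*Light blocks.* We claim that
$$\Delta_{ij}\ge g_{ij}\ell_i-\min\{b_jh_i,\mu^{-2}\}. \tag{3}$$
We may assume $\ell_i>0$. Adding the offspring raises $\phi$ by $g_{ij}$ on $[c_i+b_j,c_{i+1})$, which has length at least $\ell_i$. By Lemma 4, the subsequent removal costs at most $\mu^{-2}$. For $i\ge2$, it also costs no more than removing $X_i$. That removal lowers $\phi_Q$ only on $[c_i,c_i+b_j)$, and by at most $h_i$. This proves (3).

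*Heavy blocks.* For $c\in I_i$ we have $\phi_Q(c+b_j)\ge\phi(c)+g_{ij}$, and $\phi_Q\ge\phi$ holds everywhere. Lemma 4 gives
$$\Delta_{ij}\ge g_{ij}\ell_i-\int_{I_i}\big(\phi(c+b_j)-\phi(c)\big)\,dc-\mu^{-2}. \tag{4}$$

*Summation.* Divide (3) and (4) by $r_i$ and sum over $i$ and $j$. The positive terms total at least $\sum_i\ell_i\ge1-4\varepsilon$. Let $\beta$ be the total expected weight of the light blocks. The heavy blocks then weigh at most $1-\beta$.

For a heavy block, the integrals sum to
$$\int_0^T\frac{\phi(c+b_j)-\phi(c)}{1-\phi(c)}\,dc\le\int_0^T\big(u(c+b_j)-u(c)\big)\,dc\le b_jU,$$
where we used $1-e^{-x}\le x$. Its terms $\mu^{-2}/r_i$ sum to at most $e/\mu$. All heavy blocks together thus lose at most $(1-\beta)U+e\varepsilon$.

For the light blocks, assume $\beta>0$, and let $\rho_i$ be their total loss at index $i$. Then $\rho_i\le\beta h_i/r_i$. Also $\rho_i\le e\varepsilon$, since there are at most $\varepsilon\mu^2$ blocks. For $i\ge2$,
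$$\ln\frac{r_{i-1}}{r_i}=\ln\Big(1+\frac{h_i}{r_i}\Big)\ge\ln\Big(1+\frac{\rho_i}{\beta}\Big)\ge\frac{\rho_i}{\beta+\rho_i}\ge\frac{\rho_i}{\beta+e\varepsilon}.$$
Telescoping gives $\sum_i\rho_i\le e\varepsilon+(\beta+e\varepsilon)U$. Combining these bounds with (2),
$$\sum_{i,j}\frac{\Delta_{ij}}{r_i}\ge1-4\varepsilon-U-3e\varepsilon\ge\varepsilon .$$

If $O_j\subseteq X_i$, then $\Delta_{ij}=0$. For the other pairs, the events "choose $X_i$ and flip exactly $O_j\setminus X_i$" are disjoint. Each has probability at least $1/(e\mu n^\tau)$. Since $\Phi$ never decreases, its expected increase is at least $\varepsilon/(e^2\mu n^\tau)$. As $0\le\Phi\le1$, additive drift completes the proof. ∎

**Theorem 1.** *Let $0<\varepsilon\le1/20$, let the instance be $\varepsilon$-fine, and let $|OPT|\le k$. From any initial population, SMS-EMOA produces a $(1-1/e-9\varepsilon)$-approximation in expected time at most $T_0+e^2\mu n^\tau/\varepsilon$ in each of the following cases.*

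*(a) $\mu\ge\sqrt{k/\varepsilon}$, at most $\varepsilon\mu$ elements of $OPT$ have $a(v)>\varepsilon C/\mu$, and $\tau=1$.*

*(b) $\mu\ge4/\varepsilon^2$ and $\tau=\lceil\max\{4/\varepsilon^2,\ 4k/(\varepsilon\mu^2)\}\rceil$.*

*Proof.* By Lemmas 3 and 5, it suffices to find an admissible partition. In (a), take singletons.

For (b), scale to $C=1$. Given $N$ elements of $OPT$, each of expected weight at most $w$, fill blocks one after another. Close a block once it has $\tau$ elements or weight at least $w$. This gives at most $N/\tau+1/w+1$ blocks, each of weight at most $2w$.

Apply this with $w=\varepsilon/(2\mu)$ to the elements of weight at most $w$. We obtain at most $k/\tau+2\mu/\varepsilon+1$ blocks, all light. At most $2\mu/\varepsilon$ elements remain. With $w=\varepsilon$, they form at most $2\mu/(\varepsilon\tau)+2/\varepsilon\le\varepsilon\mu$ blocks. The total number of blocks is at most $k/\tau+3\mu/\varepsilon\le\varepsilon\mu^2$. ∎

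For fixed $\varepsilon$, part (b) gives polynomial time whenever $\mu\ge\max\{\sqrt k,4/\varepsilon^2\}$, however large the Pareto front is. The second condition in (a) holds if $\mu\le\varepsilon C/a_{\max}$, and also if $\mu\ge k/\varepsilon$.

**Corollary 1.** *Consider IID weights with mean $a$, fix $\alpha$, and put $K=C/a$. If $\mu=\omega(\sqrt K)$ and $\mu=o(K)$ as $n\to\infty$, then SMS-EMOA produces a $(1-1/e-o(1))$-approximation in expected time $O(\mu n\log n)$.*

*Proof.* We have $|OPT|\le K$. Apply Lemma 1 and Theorem 1(a) with $\varepsilon=\max\{K/\mu^2,\ \mu/K,\ \sqrt{6/(\alpha K)},\ 1/\ln n\}=o(1)$. ∎

## 4 Runtime Analysis of SMS-EMOA for Uniform IID Weights Below the Threshold

We now give an instance on which a wide step is not split. Work in the unit setting and fix $0<\varepsilon\le1/10$, $\mu\ge4/\varepsilon$ and $k\ge2\mu^2/\varepsilon^2$. Put
$$t=\lfloor\varepsilon k/\mu\rfloor,\qquad b=C-(\mu-1)t,\qquad L=\lfloor t^2/k\rfloor,\qquad\gamma=1/(2C).$$
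These choices give
$$0.99\,\frac{\varepsilon k}{\mu}\le t\le\frac k{400},\qquad0.9k\le b\le k-t,\qquad1\le L\le\frac t{400},\qquad Lb\le t(t-L). \tag{5}$$

Take disjoint sets $H,B,Z\subseteq V$ of sizes $t,b,k$. Their elements are *relevant*, and there are at most $2k$ of them. Instance $I$ has the objective
$$f(X)=(b+\gamma)\left(1-\Big(1-\frac{|X\cap H|}{t}\Big)\Big(1-\frac{|X\cap B|}{b}\Big)\right)+|X\cap Z|.$$
This is a weighted coverage function, in which $H$ and $B$ are the rows and columns of a grid. Taking $H$ and $k-t$ elements of $Z$ shows that $f(OPT)\ge(2-\varepsilon)k$. Hence every $(1/2+\varepsilon)$-approximation has value greater than $k+1$.

A *trap* is a population consisting of $\emptyset$, $H$, and sets $B\cup Z_i$ with $Z_i\subseteq Z$ and $|Z_i|=it$, for $1\le i\le\mu-2$. The sets $B\cup Z_i$ have width and height $t$. The set $H$ has width $b$ and height $b+\gamma$.

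### 4.1 Preventing Good Approximations

**Lemma 6.** *If $P$ is a trap and mutation flips at most $L$ relevant bits, then the offspring has value at most $k+1$ and the next population is a trap.*

*Proof.* Let $X$ be the parent, $Y$ the relevant part of the offspring, and $s=|Y|-|X|$. Put $\theta=(b+\gamma)/t$ if $X=\emptyset$, and $\theta=1$ otherwise. We first show that
$$f(Y)\le f(X)+\theta s. \tag{6}$$

- If $X=\emptyset$, this holds because every singleton has value at most $\theta$.
- If $X=H$, let $w$ elements of $H$ be deleted and $j$ elements of $B$ be added. Then
$$f(Y)-f(X)-s=-w\big((b+\gamma)(1-j/b)/t-1\big)-j.$$
- If $X=B\cup Z_i$, let $w$ elements of $B$ be deleted and $j$ elements of $H$ be added. Then
$$f(Y)-f(X)-s=-(\gamma w/b)(1-j/t)-j(1-w/t).$$

By (5), both expressions are negative unless $w=j=0$. This proves (6). It also settles the case $s=0$: the offspring is dominated by $X$, or it equals $X$ up to an exchange of elements of $Z$.

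For $s\ne0$, the vector $y=(|X|+s,f(X)+\theta s)$ is at least as good as the offspring. Insert $y$ into $P$. No vector is dominated, and the contributions are as follows.

| Parent | Contribution of $y$ | Contribution of the parent |
|---|---|---|
| $\emptyset$ | $s(b+\gamma)(1-s/t)$ | $\infty$ |
| $H$, $s>0$ | $s(b-s)$ | $s(b+\gamma)$ |
| $H$, $s<0$ | $\lvert s\rvert(b+\gamma-\lvert s\rvert)$ | $\lvert s\rvert b$ |
| $B\cup Z_i$ | $\lvert s\rvert(t-\lvert s\rvert)$ | $\lvert s\rvert t$ |

In every case $y$ contributes less than the parent and less than $Lb$. Every other member contributes at least $t(t-L)\ge Lb$. Replacing any nonempty member by $y$ therefore strictly lowers $\Phi$, and so does replacing it by the offspring. By Lemma 4, the offspring is removed. The bound on its value follows from (6). ∎

### 4.2 Reaching the Trap from a Random Start

**Lemma 7.** *With probability $\Omega(1)$, SMS-EMOA reaches a trap from a random start without producing a feasible solution of value greater than $k+1$.*

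*Proof.* The *state* is the set of distinct non-dominated members. A *move* flips one relevant bit of a member of the state and performs selection, with ties resolved as we choose. We construct a sequence of moves, independent of $n$, from $\{\emptyset\}$ to a trap. All sets used have value at most $k+1$, and distinct ones have distinct vectors.

*Stage 1: spreading.* List the elements of $B$ and then those of $Z$. Let $A_i$ be the prefix of length $i\le k$, so that $i\le f(A_i)\le i+\gamma$. The sizes in a state of prefixes cut $[0,C]$ into gaps $d_1,d_2,\dots$, and
$$0\le\Phi-\tfrac12\Big(C^2-\sum_id_i^2\Big)\le\tfrac12 .$$
Among the states reachable using only prefixes, take one that maximizes $\Phi$. It has $\mu$ members, since otherwise another prefix could be inserted. Adjacent gaps differ by at most one, since otherwise shifting the member between them would increase $\Phi$.

With $G=C/\mu\ge100\mu$, all gaps thus lie in $[0.99G,1.01G]$. Since $C-b>2.02G$, the two largest members properly contain $B$. The smallest nonempty member is some $A_c$ with $c\le1.01G\le0.03k$.

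*Stage 2: building $H$.* Starting with $X_0=A_c$, add the elements of $H$ one at a time to obtain $X_1,\dots,X_t$. Each addition gains the same amount $g\ge(b-c)/t\ge300$.

Consider the creation of $X_{i+1}$, and let $v=f(X_{i+1})$. Its size is at most $1.11G$. Every other member of value at least $v$ is a prefix of size at least $\max\{1.98G,v-1\}$. Hence $X_{i+1}$ is non-dominated, with width at least $v/3$ and height $g$. Its parent has width one and contributes at most $f(X_i)<v\le k$. The largest member contributes at least $(0.99G)^2>k$. So both $X_{i+1}$ and the largest member survive.

Now delete the elements of $A_c$ from $X_t$ one at a time. Each offspring dominates its parent. The final state consists of $\emptyset$, $H$ and at least one prefix, and all its nonempty prefixes properly contain $B$.

*Stage 3: equalizing.* Allow only moves among $A_{b+1},\dots,A_k$. The set $H$ is never removed, since it contributes more than $(C-b)^2$. The prefixes cut $[b,C]$ into gaps $d_i$, and $\Phi$ equals a constant minus $\frac12\sum_id_i^2$.

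Take a reachable state that maximizes $\Phi$. As before, it has $\mu$ members, and adjacent gaps differ by at most one. Two adjacent gaps that differ by one can be exchanged by a move. Indeed, replacing the parent preserves $\Phi$, which by maximality is an optimal removal. The mean gap is $t$. If the gaps were not all equal, such exchanges would bring a gap $t+1$ next to a gap $t-1$, contradicting maximality. Thus the state is a trap.

*Probability of this sequence.* By Lemma 2, with probability $1-o(1)$ all members become feasible before any feasible solution contains a relevant element. A generation flips a relevant bit with probability at most $2k/n$. It performs a prescribed one-bit flip on a prescribed member with probability at least $1/(e\mu n)$. With probability $\Omega(1)$, the smallest size therefore falls to zero before a relevant bit is flipped.

The state is now $\{\emptyset\}$, and the following invariant holds: the relevant part of every member belongs to the state or is dominated by a set in the state. A generation that flips no relevant bit creates a copy or a dominated solution. It preserves both the state and the invariant. Our moves also preserve the invariant, because a non-dominated set is discarded only if $Q$ consists of $\mu+1$ distinct non-dominated sets.

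At each point, the next generation that flips a relevant bit makes the desired move with probability $\Omega(1)$. The number of moves does not depend on $n$, which proves the lemma. ∎

**Theorem 2.** *Fix $0<\varepsilon\le1/10$, $\mu\ge4/\varepsilon$ and $k\ge2\mu^2/\varepsilon^2$. On instance $I$, the expected time until SMS-EMOA with a random start produces a $(1/2+\varepsilon)$-approximation is $\Omega(n^{\varepsilon^2k/(2\mu^2)})$.*

*Proof.* By Lemmas 6 and 7, with probability $\Omega(1)$ the algorithm must wait for a mutation of at least $L+1$ relevant bits. This has probability at most $(2k/n)^{L+1}$ per generation. By (5), $L+1>t^2/k\ge\varepsilon^2k/(2\mu^2)$. ∎

If the initial population is a trap, $n$ need not be large. Lemma 6 then gives expected time at least $(L+1)!$ already for $n=2k$.

**Corollary 2.** *For every $\rho\in(1/2,1-1/e)$ there are constants $c_1,c_2,\mu_0>0$ with the following property. For fixed $\mu,k\ge\mu_0$ and sufficiently large $n$, the worst-case expected time of SMS-EMOA to produce a $\rho$-approximation, in the unit setting and from a random start, lies between $n^{c_1(1+k/\mu^2)}$ and $n^{c_2(1+k/\mu^2)}$.*

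*Proof.* Choose $\varepsilon\le1/20$ with $1/2+\varepsilon\le\rho\le1-1/e-9\varepsilon$. Theorem 1(b) gives the upper bound. Theorem 2 gives the lower bound if $k\ge2\mu^2/\varepsilon^2$. Otherwise a bound of $\Omega(n)$ suffices. It follows from Lemma 2 for $f(X)=|X\cap\{v\}|$, since the algorithm must wait for the bit of $v$ to flip. ∎

## 5 Runtime Analysis of NSGA-II and SPEA2 for Uniform IID Weights

Two positive statements for the unit setting follow from standard arguments.

First, both algorithms keep a best solution $X$. Some addition or swap improves it by at least $(f(OPT)-2f(X))/k$. They therefore reach ratio $1/2-\varepsilon$ in expected polynomial time for every $\mu\ge4$.

Second, for $\mu\ge4(k+1)$ no non-dominated vector is lost. NSGA-II gives positive crowding distance to between one and four copies of each vector (Zheng et al., 2022), and SPEA2 removes repeated vectors first. The greedy argument of Friedrich and Neumann (2015) then gives $1-1/e$ in expected polynomial time.

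We show that the first ratio is the best possible for $\mu=o(k)$.

### 5.1 At Least Two Offspring

Fix $0<\varepsilon\le1/10$, $\mu\ge4$, $\lambda\ge2$ and $k\ge61\mu/\varepsilon$. Put $d=\lfloor\varepsilon k/(61\mu)\rfloor$ and choose $O\subseteq V$ with $|O|=k$. Instance $I'$ has the objective
$$f(X)=j+y\,(2-2\varepsilon-j/k),\qquad y=|X\cap O|,\quad j=\min\{|X\setminus O|,k\}.$$
All marginal gains are non-negative and non-increasing in $j$ and $y$. So $f$ is monotone and submodular. We have $f(O)=(2-2\varepsilon)k$, and hence a $(1/2+\varepsilon)$-approximation has value greater than $k$.

A solution is *marked* if it meets $O$, and *plain* otherwise. A population is plain if all its members are. For feasible $X$ we have $f(X)-|X|=y(1-2\varepsilon-j/k)$. Thus $f(X)=|X|$ if $X$ is plain. If $1\le y\le d$, then
$$\big|f(X)-|X|\big|\le d,\qquad f(X)<|X|\ \text{ if }|X|\ge(1-\varepsilon)k,\qquad f(X)<k. \tag{7}$$

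A population is *regular* if all members are feasible, each has at most $d$ elements of $O$, and all members of smallest size are plain. The next lemma shows that selection loses marked solutions quickly, even when they are better than plain ones. The reason is that a member is discarded when two offspring land close to it on opposite sides.

**Lemma 8.** *There are $T_1$ and $\pi>0$, independent of $n$, such that a regular population becomes plain within $T_1$ generations with probability at least $\pi$, for all sufficiently large $n$.*

*Proof.* Let $s$ be the smallest size in $P$, and let $0\le i\le k+1$. With probability $\Omega(1)$, an offspring is a smallest member together with exactly $i$ new elements outside $O$. A generation can therefore *offer* one or two plain solutions of prescribed sizes in $[s,k]$, with all other offspring infeasible. Each offer, together with any prescribed resolution of ties, has probability $\Omega(1)$.

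Offers preserve regularity and create no marked members. It suffices to give a bounded sequence of offers that removes one marked member. We stop as soon as this happens.

*Step 1: removing dominated members.* Offering a copy of a smallest member removes a dominated member, if there is one. At most $\mu$ such offers remove all dominated members and keep all others. Call this a purge.

If $s\ge(1-\varepsilon)k$, offer a plain solution with the size of a marked member, and purge. By (7), that member is removed. Otherwise, offer a plain solution of size $k$, and purge. The population is now one front, with extreme vectors $(s,s)$ and $(k,k)$, where $k-s>\varepsilon k$.

*Step 2: spreading.* Put $D=30d$ and $z(X)=(|X|+f(X))/2$. Then $z(X)$ is within $d/2$ of $|X|$. For NSGA-II, order equal vectors identically in both sortings. Both objectives have range $k-s$. The crowding distance of an inner member is thus proportional to its *span*, the difference between the $z$-values of its two neighbors.

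For NSGA-II, a *cluster* is a triple of members whose $z$-values lie in an interval of length $D$. For SPEA2, it is a pair at Euclidean distance at most $D$.

Since $\mu(2D+1)\le\varepsilon k$, some integer $p\in[s,k]$ is farther than $D$ from every $z(X)$. Offer a plain solution of size $p$. By (7) it is incomparable with every member, and it belongs to no cluster. If a cluster exists, selection removes a member of a cluster. After at most $\mu^3$ such offers, no cluster remains.

*Step 3: removing a marked member $X$.* We have $s<|X|<k$. As there is no cluster, at most one other member has size within $4d+2$ of $|X|$. Each of the intervals
$$[\,|X|-3d-2,\ |X|-d-1\,]\qquad\text{and}\qquad[\,|X|+d+1,\ |X|+3d+2\,]$$
contains $2d+2$ integers. We can therefore choose $p^-$ in the first and $p^+$ in the second, both farther than $d$ from the size of every member. Replace $p^-$ by $s$ if it is smaller than $s$, and $p^+$ by $k$ if it is larger than $k$.

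Offer plain solutions $Y^-$ and $Y^+$ of these sizes. Together with $P$ they form one front of $\mu+2$ members, on which $X$ lies strictly between them. Two members will be removed.

In NSGA-II, the span of $X$ is at most $6d+4\le10d$. Consider any member of span at most $10d$, together with its two neighbors. One of the three is an offspring, since $P$ has no cluster. So all three have $z$-values within $15d$ of $|X|$. This interval has length $D$ and contains at most two members of $P$, hence at most four members in all. At most two members thus have span at most $10d$, and $X$ is removed.

In SPEA2, both offspring are within distance $11d$ of $X$, and within $15d$ of each other. They are farther than $19d$ from all other members. Moreover, they are strictly farther from each other than either is from $X$. So $X$ has the lexicographically smallest list and is removed first. ∎

**Theorem 3.** *Fix $0<\varepsilon\le1/10$, $\mu\ge4$, $\lambda\ge2$, $p_c\in[0,1)$ and $k\ge61\mu/\varepsilon$. Run NSGA-II or SPEA2 on instance $I'$ from a random start. With probability $1-o(1)$, no $(1/2+\varepsilon)$-approximation is produced within $n^{\lfloor\varepsilon k/(61\mu)\rfloor}$ generations.*

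*Proof.* By Lemma 2, we may count time from a population that is feasible and plain. Put $\ell=\lceil\ln^2n\rceil$. A *special flip* is a mutation of a bit of $O$, and a *deletion* is a mutation of a one-bit. Each of the following statements holds with probability $1-o(1)$.

1. No window of $\ell$ generations that starts by time $n^d$ contains more than $d$ special flips. The failure probability is at most $n^d(\lambda k\ell/n)^{d+1}$.
2. In no such window is the population regular and not plain after every generation. By Lemma 8, the failure probability is at most $n^de^{-\Omega(\ell)}$.
3. The population contains $\emptyset$ by time $n\ell$. The smallest size never increases, and while positive it decreases with probability $\Omega(1/n)$ per generation. So Markov's inequality applies.
4. No window of $\ell$ generations that starts by time $n\ell$ contains both a special flip of a zero-bit and a deletion. Every string submitted to mutation has at most $2k$ ones, so the failure probability is $O(\ell^3/n)$.
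5. If $p_c>0$, then special flips occur only in generations in which some member is contained in all others.

To see the last statement, suppose that no member is contained in all others. Then a smallest member $X$ is not contained in some member $X'$. With probability $\Omega(1)$, crossover produces $X\cap X'$ and mutation leaves it unchanged. This lowers the smallest size, which can happen at most $k$ times. The expected number of such generations is thus $O(1)$, and each contains a special flip with probability $O(1/n)$.

Assume all five statements. An *episode* begins with a special flip in a generation whose parents are all plain. It ends as soon as a selected population is plain. Outside episodes, only plain solutions are produced.

Consider the first $\ell$ generations of an episode that begins by time $n^d$. By statement 1, every solution in them has at most $d$ elements of $O$. We claim that all their populations are regular. This is clear if $\emptyset$ is present at the start. Otherwise statements 3 and 4 exclude deletions. Every solution then contains a member of the population at the start of the episode. For $p_c=0$ this is its ancestor, and for $p_c>0$ it is the common member from statement 5. A marked solution contains this member properly, so it does not have smallest size. This proves the claim.

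By statement 2, the episode ends within these $\ell$ generations. Hence every solution produced by time $n^d$ has at most $d$ elements of $O$. By (7), every feasible one has value at most $k$. ∎

### 5.2 One Offspring

Lemma 8 needs two offspring, whereas SMS-EMOA creates only one. The following example shows that the steady-state versions of NSGA-II and SPEA2 do not satisfy Theorem 1 either.

Let $\mu=2m+1$ and $k=4mp$ for integers $m\ge2$ and $p\ge1$. Let $(s_i,v_i)$, $0\le i\le2m$, be the points obtained from $(0,0)$ by $m$ steps $(p,3p)$ followed by $m$ steps $(3p,p)$. Take disjoint sets $B_i$ of size $s_i$ and $O$ of size $k$, and call their elements relevant. Instance $I''$ has the coverage objective
$$f(X)=\int_0^{(2-2\varepsilon)k}\Bigg(1-\Big(1-\frac{|X\cap O|}{k}\Big)\prod_{i:\,v_i>x}\Big(1-\frac{|X\cap B_i|}{s_i}\Big)\Bigg)dx .$$
Then $f(B_i)=v_i\le k$ and $f(O)=(2-2\varepsilon)k$.

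**Theorem 4.** *Fix $0<\varepsilon\le1/10$ and $\mu,k$ as above. Let $\lambda=1$ and $p_c=0$, and let NSGA-II order equal vectors identically in both sortings. Starting from $\{B_0,\dots,B_{2m}\}$ on instance $I''$, NSGA-II and SPEA2 need expected time $\Omega(n^{\varepsilon k/(2\mu)})$ to produce a $(1/2+\varepsilon)$-approximation.*

*Proof.* Suppose that mutation flips at most $\varepsilon p$ relevant bits. For $i\ge1$, the ratios $\theta_i=v_i/s_i$ lie in $[1,3]$ and are non-increasing. They also satisfy $v_i+k\theta_i\ge2k$. This is clear for $i\le m$, and for $i>m$ it is equivalent to $(k-s_i)(2k-s_i)\ge0$.

Deleting $w\le\varepsilon p$ elements of $B_i$ loses $w\theta_i$. Afterwards every element outside $B_i$ has marginal gain less than $\theta_i$:

- for $B_j$ with $j>i$, the gain is less than $\theta_j$;
- for $B_j$ with $j<i$, it is $\theta_jw/s_i<1$;
- for $O$, it is $((2-2\varepsilon)k-v_i+w\theta_i)/k\le\theta_i-2\varepsilon+3w/k<\theta_i$.

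For the parent $B_0=\emptyset$, all gains are at most $3$. Hence the offspring is a copy, or is dominated, or lies strictly between two consecutive members in both objectives. In the first two cases the population does not change.

In the third case, note that consecutive members have equal distances, in both the $\ell_1$ and the Euclidean norm. The offspring is thus the only inner member whose crowding distance is one such $\ell_1$ distance, after normalization. All others have more. It also belongs to a closest pair, and it is the only member with two Euclidean distances below $\sqrt{10}\,p$. Both algorithms remove it.

In all three cases the offspring is infeasible or has value at most $k$. The algorithm must therefore wait for more than $\varepsilon p\ge\varepsilon k/(2\mu)$ relevant bits to flip at once. ∎

## 6 Conclusions

Pareto optimization does not have to store every stage of a greedy construction. For small, independent and uniformly distributed weights, hypervolume selection comes arbitrarily close to $1-1/e$ with order $\sqrt k$ individuals. Below this size, the exponent of its worst-case running time grows like $k/\mu^2$. Selection by distances, as in NSGA-II and SPEA2, needs order $k$ individuals to improve on the ratio of local search in polynomial time.

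Our lower bounds for a random start let $n$ grow while $k$ is fixed. It remains open whether they persist when $n$ is polynomial in $k$. It is also open whether crossover lowers the threshold of SMS-EMOA, and what the threshold becomes when the variance is a third objective.
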